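\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\E}{\mathcal E}
\newcommand{\F}{\mathcal F}
\newcommand{\Om}{\Omega}
\newcommand{\vp}{\varphi}
\newcommand{\pt}{\partial}
\newcommand{\im}{\mathrm i}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\Imag}{Im}

\begin{document}

\title{The Critical Degeneracy $|x|^2\log(1/|x|)$ and the Minimal Observation Time for a Schr\"odinger Equation with an Interior Degeneracy Point}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how fast the coefficient $w$ may vanish at an interior point $0$ of a bounded $C^2$ domain in $\R^N$ before the Dirichlet problem for $\im\pt_t\vp-\Div(w\nabla\vp)=0$ loses boundary observability. Let $w$ be bounded, measurable, uniformly positive away from the origin, and Lipschitz near the boundary. If $w\le(c+o(1))|x|^2\log(1/|x|)$ at the origin, we prove that observability fails in every time $T<2\pi/(cN)$, even with an arbitrary finite loss of derivatives. This bound is attained. If $w$ is $C^1$ off the origin and $2w-x\cdot\nabla w$ is positive and asymptotic to $c|x|^2$, then the $L^2$ norm is observable from $\{x\cdot\nu>0\}$ in every larger time. For $w=|x|^2\log^\beta(M/|x|)$, the $L^2$ norm is observable exactly when $\beta>1$, or $\beta=1$ and $T\ge2\pi/N$. Except at the endpoint $\beta=1$, $T=2\pi/N$, we also recover a stronger norm, which is optimal on balls centred at the origin. On such balls the energy is observable if and only if $\beta>2$.
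\end{abstract}

\section{Introduction}

Schr\"odinger waves travel faster as their frequency grows. For a uniformly elliptic operator, the usual geometric conditions therefore give observability in every positive time \cite{Lebeau,Machtyngier}. When the principal coefficient vanishes somewhere, high frequencies may linger near its zeros. It is then natural to ask which degeneracies force a positive observation time, and which rule out observability altogether.

Let $N\ge2$ and let $\Om\subset\R^N$ be a bounded $C^2$ domain containing $0$, with outward normal $\nu$. We study
\begin{equation}\label{eq}
\begin{cases}
\im\pt_t\vp-\Div(w\nabla\vp)=0,&\text{in }\Om\times(0,T),\\
\vp=0,&\text{on }\pt\Om\times(0,T),\\
\vp(0)=\vp^0,&\text{in }\Om.
\end{cases}
\end{equation}
Write $B_r=\{|x|<r\}$. The first of the following hypotheses is always in force. The second is used only for positive results.
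\begin{itemize}
\item[(H0)] $w\in L^\infty(\Om)$ has a positive essential infimum on $\Om\setminus B_r$ for each $r>0$, and is Lipschitz in a neighbourhood of $\pt\Om$ in $\overline\Om$.
\item[(H1)] $w\in C^1(\overline\Om\setminus\{0\})$, and $q:=2w-x\cdot\nabla w>0$ on $\overline\Om\setminus\{0\}$.
\end{itemize}
Put $\A=-\Div(w\nabla\,\cdot)$, $\|u\|_s=\|(1+\A)^su\|_{L^2(\Om)}$, and $\Gamma_0=\{x\in\pt\Om:x\cdot\nu>0\}$. For $s\in\R$, we say that $\mathrm{Obs}(s,T)$ holds if there is a constant $C$ such that
\begin{equation}\label{obs}
\|\vp^0\|_s^2\le C\int_0^T\!\!\int_{\Gamma_0}|\pt_\nu\vp|^2\,dS\,dt
\quad\text{for all }\vp^0\in D(\A^\infty).
\end{equation}
The case $s=\frac12$ is observability of the energy. Smaller values of $s$ allow a loss of derivatives.

Yang, Shokor, Gu and Zhong \cite{YSGZ} proved $\mathrm{Obs}(\frac12,T)$ on $C^3$ domains for $w=|x|^\alpha$, when $0<\alpha<2$, $3\alpha+N>4$ and $T$ is large. They proposed finding the precise minimal time. Large-time estimates for other degenerate coefficients appear in \cite{YGZZ,YSWZ}. For power weights the time threshold is not intrinsic (Remark \ref{power}). We show that observability survives beyond all the powers $\alpha<2$, as far as $|x|^2\log(1/|x|)$ and no further, and that a true minimal time appears at this last degeneracy.

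Our first result is a lower bound under (H0) alone. If $w\le(c+o(1))|x|^2\log(1/|x|)$ as $x\to0$, and $cNT<2\pi$, then \eqref{obs} fails for every $s$. No symmetry, continuity or lower bound is required of $w$ at the origin. Our second result is that, under (H1) and $q/|x|^2\to c$, the minimal time for $\mathrm{Obs}(0,T)$ equals $2\pi/(cN)$, whatever the size and shape of $\Om$.

Finally, we treat the weights
\begin{equation}\label{wb}
w_\beta=|x|^2\log^\beta(M/|x|),\qquad\beta\ge0,\quad M>\max_{\overline\Om}|x|.
\end{equation}
We obtain $\mathrm{Obs}(s,T)$ in the following ranges.
\begin{center}
\begin{tabular}{c|c|c}
degeneracy & time & exponent\\ \hline
$\beta>2$ & $T>0$ & $s\le1/2$\\
$\beta=2$ & $T>0$ & $s<1/2$\\
$1<\beta<2$ & $T>0$ & $s\le3/4-1/(2\beta)$\\
$\beta=1$ & $T>2\pi/N$ & $s\le1/4$\\
$\beta=1$ & $T=2\pi/N$ & $s\le0$
\end{tabular}
\end{center}
For all other pairs $(\beta,T)$, it fails for every $s$ and every $\Om$. The exponents in the first four rows are optimal when $\Om$ is a ball centred at $0$. We make no such claim for the last row.

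For $1\le\beta\le2$, the origin lies at infinite distance in the metric $w_\beta^{-1}dx^2$, so a ray aimed at it never returns. Waves are sent back instead by the Hardy potential $\frac{N^2}4w/|x|^2$. When $\beta=1$, a change of variables turns the radial part of $\A$ into a harmonic oscillator, and $2\pi/N$ is half of its period.

The closest phenomena known to us concern confining potentials and subelliptic operators. For $-\pt_x^2+x^{2m}$ observed from a half-line, there is a positive minimal time when $m=1$ and none when $m\ge2$ \cite{DM,HWW}. Prouff \cite{Prouff} relates the observation time to the classical flow for smooth, at most quadratic potentials. Burq and Sun \cite{BS} found the minimal time for the Grushin equation. Letrouit and Sun \cite{LS} obtained a trichotomy of every time, large time and no time for Baouendi--Grushin operators. Our loss for $1<\beta<2$ corresponds to the smoothing exponent of Yajima and Zhang \cite{YZ} for superquadratic potentials. None of these works treats \eqref{eq}, and their lower bounds on the time use explicit solutions, separation of variables or semiclassical calculus, which are unavailable under (H0).

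Our lower bound uses Agmon's weighted estimates \cite{Agmon}, continued to complex energies by the Phragm\'en--Lindel\"of principle; see \cite{CS} for a related use of that principle. The sharp constant comes from applying them at suitably selected scales. The positive results use multipliers of Rellich and Morawetz type as in \cite{Machtyngier,YSGZ}, compactness--uniqueness \cite{BLR}, and the passage from resolvent estimates to observability \cite{BZ,Miller}.

Section \ref{S2} sets up the operator and the integral identities. Section \ref{S3} constructs solutions that stay hidden near the origin. Section \ref{S4} proves the observability inequalities, and Section \ref{S5} lists what remains open. The principal statements are Theorems \ref{lower}, \ref{upper}, \ref{critical} and \ref{norm}.

\section{Solution spaces}\label{S2}

\subsection{Weighted spaces}

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Om)$, the latter being linear in its first argument. Unmarked integrals are over $\Om$. Fix $M$ as in \eqref{wb}, and set
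\[
y=\log\frac M{|x|},\quad y_0=\min_{\overline\Om}y>0,\quad a=\frac w{|x|^2},\quad
\mu=\frac N2,\quad Z=x\cdot\nabla,\quad X=Z+\mu.
\]
Dots denote time derivatives. For a real function $h=h(y)$ we have $Zh=-h'$ and $w|\nabla h|^2=ah'^2$. Also $a|Zu|^2\le w|\nabla u|^2$. If $u=|x|^{-\mu}v(y)$ is supported in $\overline{B_r}\subset\overline\Om$, then
\begin{equation}\label{radial}
\|u\|^2=|\mathbb S^{N-1}|\int|v|^2\,dy,\qquad w|\nabla u|^2=a|x|^{-N}|v'+\mu v|^2.
\end{equation}

Let $\E(u)=\int w|\nabla u|^2$. The functions in $L^2(\Om)\cap H^1_{\rm loc}(\Om\setminus\{0\})$ with $\E(u)<\infty$ form a Hilbert space with squared norm $\|u\|^2+\E(u)$. Let $H_0^1(\Om;w)$ be the closure of $C_0^\infty(\Om)$ in it. Then $\A$ is the nonnegative self-adjoint operator of the closed form $\E$ on $H^1_0(\Om;w)$, and the solution of \eqref{eq} is $\vp(t)=e^{\im t\A}\vp^0$.

We abbreviate $b(u)=\int_{\Gamma_0}|\pt_\nu u|^2\,dS$. If $\overline{B_r}\subset\Om$, elliptic regularity near $\pt\Om$ gives
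\begin{equation}\label{trace}
\|\pt_\nu u\|_{L^2(\pt\Om)}\le C_r\big(\|u\|_{L^2(\Om\setminus B_r)}+\|\A u\|_{L^2(\Om\setminus B_r)}\big),\qquad u\in D(\A).
\end{equation}
If $h(y)$ is real, Lipschitz, and constant for large $y$, multiplication by $h$ preserves $H_0^1(\Om;w)$. Expanding both sides gives
\begin{equation}\label{agmon}
\Real(\A u,h^2u)=\E(hu)-\int ah'^2|u|^2,\qquad u\in D(\A).
\end{equation}
Finally, $|Zu|^2=|Xu|^2-\mu Z|u|^2-\mu^2|u|^2$, and an integration by parts yields the Hardy identity
\begin{equation}\label{hardy}
\int\gamma|Zu|^2=\int\gamma|Xu|^2+\int(\mu^2\gamma-\mu\gamma')|u|^2.
\end{equation}
Here $u\in C_0^\infty(\Om)$, and $\gamma(y)$ is a real $C^1$ function with $\gamma,\gamma'$ of at most polynomial growth.

\begin{lemma}\label{rellich}
Assume {\rm(H1)}. Then $X:H_0^1(\Om;w)\to L^2(\Om)$ is bounded and skew-symmetric, and \eqref{hardy} holds on $H_0^1(\Om;w)$ when $\gamma,\gamma'$ are bounded. For $u\in D(\A)$,
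\begin{equation}\label{rel}
2\Real(\A u,Xu)=\int q|\nabla u|^2-\int_{\pt\Om}w\,(x\cdot\nu)|\pt_\nu u|^2\,dS.
\end{equation}
\end{lemma}

\begin{proof}
Since $Za=-q/|x|^2<0$, the function $a$ increases along rays towards the origin, so $\inf a>0$. The first assertions follow by density.

Let $u\in D(\A)$. It is of class $H^2$ away from $0$. For a smooth real $g(y)$ vanishing for large $y$, integration by parts with the vector field $gx$ gives
\begin{equation}\label{relg}
\begin{split}
2\Real(\A u,gZu)={}&\int\Big[\big(gq-(Ng-g')w\big)|\nabla u|^2-2ag'|Zu|^2\Big]\\
&-\int_{\pt\Om}gw\,(x\cdot\nu)|\pt_\nu u|^2\,dS.
\end{split}
\end{equation}
Take $g=\eta(y-L)$, where $\eta$ is smooth and decreases from $1$ to $0$ on $[0,1]$, and let $L\to\infty$. The terms with $g'$ are bounded by $C\int_{\{y>L\}}w|\nabla u|^2\to0$, and the term with $q$ converges monotonically. Adding $2\Real(\A u,\mu u)=N\E(u)$ gives \eqref{rel}.
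\end{proof}

\subsection{Spectrum for the logarithmic weights}

\begin{lemma}\label{spec}
Let $w=w_\beta$ with $\beta\ge1$, so that $a=y^\beta$.

{\rm(i)} There is $C_1$ such that $\int a|u|^2\le C_1\E(u)$ on $H_0^1(\Om;w)$. Identity \eqref{hardy} holds on this space if $|\gamma|+|\gamma'|\le Ca$.

{\rm(ii)} $\A$ has an orthonormal basis of eigenfunctions $\Phi_n$, with eigenvalues $\lambda_n\to\infty$. Every $u$ in their linear span $\F$ satisfies $\int y^m(|u|^2+w|\nabla u|^2)<\infty$ for all $m$.

{\rm(iii)} Let $g(y)$ be real and smooth, with all derivatives of at most polynomial growth. Then $X_g=gX-g'/2$ is skew-symmetric on $\F$, and for $u\in\F$,
\begin{equation}\label{relw}
\begin{split}
2\Real(\A u,X_gu)={}&\int\Big[ga'|x|^2|\nabla u|^2-2ag'|Zu|^2+W_g|u|^2\Big]\\
&-\int_{\pt\Om}gw\,(x\cdot\nu)|\pt_\nu u|^2\,dS,
\end{split}
\end{equation}
where $W_g=\frac12(N-\pt_y)\big[a(Ng'-g'')\big]$.
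\end{lemma}

\begin{proof}
(i) For test functions, \eqref{hardy} with $\gamma=1$ gives $\mu^2\|u\|^2\le y_0^{-\beta}\E(u)$. Now take $\gamma=a$ and use $\mu^2a-\mu a'\ge\frac12\mu^2a-C$. Both claims follow by density.

(ii) Since $a\to\infty$ at the origin, (i) and Rellich's theorem show that $H_0^1(\Om;w)$ embeds compactly in $L^2(\Om)$. Let $\A u=\lambda u$ and $h=\min(y,L)^m$. By \eqref{agmon},
\[
\E(hu)\le\int\Big(\lambda+\frac{m^2a}{y^2}\Big)h^2|u|^2\le\frac1{2C_1}\int ah^2|u|^2+C\|u\|^2,
\]
with $C$ independent of $L$. By (i), $\E(hu)$ and $\int ah^2|u|^2$ stay bounded as $L\to\infty$. This gives the decay.

(iii) By (ii), we may insert the cut-off $\eta(y-L)$ in each integration by parts and remove it afterwards. Thus $X_g=gx\cdot\nabla+\frac12\Div(gx)$ is skew-symmetric, and \eqref{relg} holds with $q=|x|^2a'$. Add to \eqref{relg} the identity
\[
\Real(\A u,hu)=\int hw|\nabla u|^2+\frac12\int(N-\pt_y)(ah')\,|u|^2
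\]
with $h=Ng-g'$.
\end{proof}

The space $\F$ is dense in $D(\A)$. By \eqref{trace}, it suffices to prove the observability inequalities for these weights when $\vp^0\in\F$.

\section{Lower bound for the observation time}\label{S3}

In this section only (H0) is assumed. For the two lemmas, suppose that $\overline{B_r}\subset\Om$ and that $c>0$ and $k$ satisfy
\begin{equation}\label{ck}
a\le cy\quad\text{a.e. in }B_r=\{y>y_1\},\qquad k>c\mu^2.
\end{equation}
Put $\omega=\Om\setminus B_r$.

\subsection{Choice of scales}

An upper bound on $w$ gives no Hardy inequality by itself. The next lemma finds scales at which a substitute holds and is almost saturated by a function concentrated near the origin.

\begin{lemma}\label{scales}
There are a constant $C_0$ and infinitely many positive integers $Y$ with the following property. There exist $E\in[0,kY]$ and $u_0\in H_0^1(\Om;w)$ such that
\begin{equation}\label{V}
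\E(u)\ge\int V|u|^2\quad\text{for all }u\in H_0^1(\Om;w),\qquad V(y):=E-k(Y-y)_+,
\end{equation}
and
\begin{equation}\label{u0}
\|u_0\|=1,\qquad u_0=0\ \text{ on }\{y\le Y-\sqrt Y\},\qquad\E(u_0)\le E+C_0.
\end{equation}
\end{lemma}

\begin{proof}
Set
\[
Q_Y(u)=\E(u)+k\int(Y-y)_+|u|^2,\qquad E(Y)=\inf_{\|u\|=1}Q_Y(u)\ge0.
\]
Then \eqref{V} holds with $E=E(Y)$.

{\it Step 1}. Growth of $E(Y)$. Choose $L$ and a nonzero real $v\in C_0^\infty(0,L)$ with
\[
k_1:=c\big(\mu^2+\|v'\|_{L^2}^2/\|v\|_{L^2}^2\big)<k.
\]
Testing with $|x|^{-\mu}v(y-Y)$ and using \eqref{radial} gives $E(Y)\le k_1(Y+L)$ for $Y\ge y_1$. In particular $E(Y)\le kY$ for large $Y$. Fix $\eta>0$ with $k-2\eta>k_1$. The same bound forces
\[
E(Y+1)-E(Y)\le k-2\eta
\]
for infinitely many integers $Y$. Take a large one.

{\it Step 2}. Localization. Choose $u$ with $\|u\|=1$ and $Q_{Y+1}(u)\le E(Y+1)+\eta$. Then $Q_Y(u)\le E+k$, and
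\[
k\int_{\{y\le Y\}}|u|^2\le Q_{Y+1}(u)-Q_Y(u)\le k-\eta.
\]
Let $\vartheta(y)$ equal $0$ for $y\le Y-\sqrt Y$, equal $\pi/2$ for $y\ge Y$, and be affine in between. Put $u_1=u\sin\vartheta$ and $u_2=u\cos\vartheta$. Then $\|u_1\|^2\ge\eta/k$, and
\[
Q_Y(u_1)+Q_Y(u_2)=Q_Y(u)+\int a\vartheta'^2|u|^2\le E+k+\frac{c\pi^2}4.
\]
Subtracting $Q_Y(u_2)\ge E\|u_2\|^2$ gives $\E(u_1)\le E\|u_1\|^2+k+c\pi^2/4$. Hence $u_0=u_1/\|u_1\|$ satisfies \eqref{u0} with $C_0=(k+c\pi^2/4)k/\eta$.
\end{proof}

\subsection{Decay of the resolvent}

Take $Y,E,u_0$ from Lemma \ref{scales}, with $Y':=Y-\sqrt Y>y_1$. Using the principal square root, define
\[
F(z)=\mathbf 1_\omega(\A-z)^{-1}u_0,\qquad
\Psi(z)=\int_{y_1}^{Y'}\frac{\sqrt{V(y)-1-z}}{\sqrt{cy}}\,dy.
\]
The function $\Psi$ is holomorphic in each open half-plane $\pm\Imag z>0$ and extends continuously to its closure. Its real part is continuous on $\mathbb C$ and invariant under conjugation.

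\begin{lemma}\label{decay}
Let $K_Y=(2+kY)^{1/2}$. Then
\begin{align}
\|F(z)\|&\le K_Ye^{-\Real\Psi(\Real z)}&&\text{if }\operatorname{dist}(z,[0,\infty))\ge1,\label{d1}\\
\|F(\lambda\pm\im(1+\tau))\|&\le K_Ye^{-\Real\Psi(\lambda+\im\tau)}&&\text{if }\lambda\in\R,\ \tau\ge0.\label{d2}
\end{align}
\end{lemma}

\begin{proof}
Fix $f\in L^2(\Om)$ vanishing outside $\omega$, with $\|f\|=1$.

{\it Step 1}. We prove \eqref{d1}. Let $\lambda=\Real z$. If $\lambda\ge E$, then $\Real\Psi(\lambda)=0$, and $\|F(z)\|\le1$ suffices. Otherwise define $\phi(y)$ by
\[
\phi(y_1)=0,\qquad\phi'=\mathbf 1_{(y_1,Y')}\sqrt{\frac{(V-1-\lambda)_+}{cy}}.
\]
Thus $\phi=0$ on $\omega$, and $\phi=\Real\Psi(\lambda)$ on the support of $u_0$. Put $v=(\A-\bar z)^{-1}f$, so that $\|v\|\le1$. By \eqref{agmon} and \eqref{V},
\[
1\ge\Real(f,v)=\Real\big((\A-\bar z)v,e^{2\phi}v\big)\ge\int\big(V-\lambda-a\phi'^2\big)e^{2\phi}|v|^2.
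\]
Where $V>\lambda+1$, the bracket is at least $1$ by \eqref{ck}. Elsewhere $\phi=\phi'=0$, because $V$ is nondecreasing, and the bracket is at least $-kY$. Hence $\|e^\phi v\|^2\le2+kY$, and
\[
|(F(z),f)|=|(u_0,v)|\le K_Ye^{-\Real\Psi(\lambda)}.
\]

{\it Step 2}. We prove \eqref{d2}. The function $e^{\Psi(z)}(F(z+\im),f)$ is holomorphic for $\Imag z>0$ and continuous up to $\R$. It is bounded by $K_Y$ on $\R$, by Step 1, and is $O(e^{C|z|^{1/2}})$ with $C$ depending on $Y$. By the Phragm\'en--Lindel\"of principle it is bounded by $K_Y$ throughout. The lower half-plane is treated in the same way.
\end{proof}

\subsection{Hidden solutions}

\begin{theorem}\label{lower}
Assume {\rm(H0)} and
\[
c^*:=\lim_{r\downarrow0}\ \operatorname*{ess\,sup}_{B_r}\frac{w(x)}{|x|^2\log(1/|x|)}<\infty.
\]
If $c^*NT<2\pi$, then $\mathrm{Obs}(s,T)$ fails for every $s\in\R$. It still fails if $\Gamma_0$ is replaced by $\pt\Om$ and the term $C\int_0^T\!\int_{\Om\setminus B_r}|\vp|^2$, with any $r>0$, is added to the right-hand side of \eqref{obs}.
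\end{theorem}

\begin{proof}
Choose $c>c^*$ and $k>c\mu^2$ with $T<\pi/\sqrt{ck}$. After decreasing $r$, we may assume \eqref{ck}. Below, $Y\to\infty$ through the integers of Lemma \ref{scales}.

{\it Step 1}. The limiting exponent. The substitution $y=Yp$ shows that, locally uniformly in $\zeta\in\mathbb C$,
\begin{equation}\label{P}
\frac1Y\Real\Psi(E+Y\zeta)\longrightarrow P(\zeta):=\int_0^1\frac{\Real\sqrt{-k(1-p)-\zeta}}{\sqrt{cp}}\,dp.
\end{equation}
The function $P$ is continuous. On $(-\infty,0)$ it is positive and nonincreasing. Since $\Real\sqrt z\ge|\Imag z|/(2\sqrt{|z|})$, we have, for $\zeta=\xi+\im\delta$ with $\delta>0$,
\[
P(\zeta)\ge\frac\delta2\int_0^1\frac{dp}{\sqrt{cp\,(k(1-p)+|\zeta|)}}.
\]
As $\zeta\to0$, the integral tends to $\pi/\sqrt{ck}>T$. So there are $\epsilon,\xi_0\in(0,1)$ with
\begin{equation}\label{slope}
P(\xi+\im\delta)\ge\big(\tfrac12+2\epsilon\big)T\delta\qquad\text{for }|\xi|\le\xi_0,\ 0<\delta\le\xi_0.
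\end{equation}
Fix $\delta\in(0,\xi_0]$ so small that
\begin{equation}\label{delta}
T\delta\Big(\frac12+\frac{k+1}{\xi_0}\Big)\le\frac12P(-\epsilon\xi_0).
\end{equation}
Put $\sigma=T\delta/\xi_0$, and consider the exact solutions
\[
\vp_Y(t)=e^{\im t\A}e^{-\sigma(\A-E)}u_0\in D(\A^\infty),\qquad|t|\le T/2.
\]

{\it Step 2}. These solutions are exponentially small on $\omega$. Let $\mathcal C$ be the image under $z=E+Y\zeta$ of the boundary of the half-strip
\[
\{\Real\zeta>-k-1,\ |\Imag\zeta|<\delta\}.
\]
Since $E\le kY$, this contour surrounds $[0,\infty)$ at distance at least $\delta Y\ge1$. With the appropriate orientation, Cauchy's formula and the spectral theorem give
\[
\mathbf 1_\omega\A^j\vp_Y(t)=\frac1{2\pi\im}\int_{\mathcal C}z^jG(z)\,dz,\qquad G(z)=e^{\im tz-\sigma(z-E)}F(z),\quad j=0,1.
\]
Writing $\xi=\Real\zeta$, we have
\[
\|G(z)\|\le\exp\Big(YT\delta\Big(\frac12-\frac\xi{\xi_0}\Big)\Big)\|F(z)\|.
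\]
We split the contour into three parts.
\begin{itemize}
\item For $\xi\ge\xi_0$, the bound $\|F\|\le1$ gives $\|G\|\le\exp(-YT\delta\xi/(2\xi_0))$.
\item For $-\epsilon\xi_0\le\xi\le\xi_0$, \eqref{d2}, \eqref{P} and \eqref{slope} give $\|G\|\le\exp(-\epsilon T\delta Y+o(Y))$.
\item For $\xi\le-\epsilon\xi_0$, which includes the vertical side, \eqref{d1}, \eqref{P} and \eqref{delta} give $\|G\|\le\exp(-\frac12P(-\epsilon\xi_0)Y+o(Y))$.
\end{itemize}
These estimates are uniform in $z$ and $t$. Integrating and using \eqref{trace}, we find $\delta_1>0$ such that, for large $Y$,
\begin{equation}\label{small}
\sup_{|t|\le T/2}\Big(\|\vp_Y(t)\|_{L^2(\omega)}+\|\pt_\nu\vp_Y(t)\|_{L^2(\pt\Om)}\Big)\le e^{-\delta_1Y}.
\end{equation}

{\it Step 3}. Their norms are at most polynomially small. Let $m\ge0$. The spectral measure of $u_0$ is a probability measure on $[0,\infty)$ with mean $\E(u_0)\le E+C_0$. The function $(1+\lambda)^{-2m}e^{-2\sigma(\lambda-E)}$ is convex and decreasing. By Jensen's inequality,
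\[
\|\vp_Y(-T/2)\|_{-m}\ge e^{-\sigma C_0}(1+kY+C_0)^{-m}.
\]
Take $m\ge-s$ and $\vp^0=\vp_Y(-T/2)$. Comparison with \eqref{small} proves the theorem.
\end{proof}

\begin{remark}
If $w=o(|x|^2\log(1/|x|))$, Theorem \ref{lower} applies to every $T$. This includes $w=|x|^\alpha$ for all $\alpha\ge2$.
\end{remark}

\section{Observability}\label{S4}

\subsection{The minimal time for general weights}

\begin{theorem}\label{upper}
Assume {\rm(H0)}, {\rm(H1)}, and $c_*:=\liminf_{x\to0}q(x)/|x|^2\in(0,\infty]$. Then $\mathrm{Obs}(0,T)$ holds for every $T>2\pi/(c_*N)$.
\end{theorem}

\begin{proof}
Put $c_0=\inf_\Om q/|x|^2>0$, $\theta=\max_{\pt\Om}w\,(x\cdot\nu)$, and $\chi(t)=\sin(\pi t/T)$.

{\it Step 1}. The multiplier estimate. Since $X$ is skew-symmetric and $\dot\vp=\im\A\vp$, Lemma \ref{rellich} gives
\begin{equation}\label{mom}
\frac d{dt}\Imag(\vp,X\vp)=2\Real(\A\vp,X\vp)\ge\int q|\nabla\vp|^2-\theta b(\vp).
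\end{equation}
Multiplying by $\chi^2$ and integrating, we obtain
\begin{equation}\label{m1}
\int_0^T\!\!\int\chi^2q|\nabla\vp|^2\le2\int_0^T\!\!\int|\chi\dot\chi|\,|\vp|\,|X\vp|+\theta\int_0^Tb(\vp)\,dt.
\end{equation}
By \eqref{hardy}, $\|X\vp\|^2\le\|Z\vp\|^2\le c_0^{-1}\int q|\nabla\vp|^2$. Hence
\begin{equation}\label{m2}
\int_0^T\!\!\int\chi^2q|\nabla\vp|^2\le C\Big(\|\vp^0\|^2+\int_0^Tb(\vp)\,dt\Big).
\end{equation}

Now let $\gamma(y)$ be smooth, positive and constant for large $y$, with $\gamma\le q/|x|^2$. In \eqref{m1}, use $q|\nabla\vp|^2\ge\gamma|Z\vp|^2$, identity \eqref{hardy}, and
\[
2|\chi\dot\chi|\,|\vp|\,|X\vp|\le\chi^2\gamma|X\vp|^2+\gamma^{-1}\dot\chi^2|\vp|^2.
\]
This gives
\begin{equation}\label{m3}
\int_0^T\!\!\int\Big[\chi^2(\mu^2\gamma-\mu\gamma')-\frac{\dot\chi^2}\gamma\Big]|\vp|^2\le\theta\int_0^Tb(\vp)\,dt.
\end{equation}
The choice $\gamma=c_0$ yields, for every $T>0$,
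\begin{equation}\label{m4}
\frac{c_0N^2}{8T}\Big(T^2-\Big(\frac{2\pi}{c_0N}\Big)^2\Big)\|\vp^0\|^2\le\theta\int_0^Tb(\vp)\,dt.
\end{equation}
It remains to replace $c_0$ by $c_*$ in the threshold.

{\it Step 2}. Uniqueness. Suppose that $\mathrm{Obs}(0,T)$ fails. Then there are solutions with $\|\vp_n^0\|=1$, $\int_0^Tb(\vp_n)\,dt\to0$, and $\vp_n^0\rightharpoonup\psi$ in $L^2(\Om)$. We claim that $\psi=0$.

For $\eta\in C_0^\infty(0,T/2)$, the operator $R_\eta=\int\eta(\tau)e^{\im\tau\A}\,d\tau$ is bounded from $L^2(\Om)$ into every $D(\A^m)$. For $0<t<T/2$,
\[
\pt_\nu e^{\im t\A}R_\eta\vp_n^0=\int\eta(\tau)\,\pt_\nu\vp_n(t+\tau)\,d\tau\longrightarrow0\quad\text{in }L^2(\Gamma_0).
\]
Thus the $L^2(\Gamma_0)$-valued function $t\mapsto\pt_\nu e^{\im t\A}R_\eta\psi$ vanishes on $(0,T/2)$. Since $\A\ge0$, it is holomorphic for $\Imag t>0$ and continuous up to $\R$. By Schwarz reflection it vanishes identically. Applying \eqref{m4} on a long time interval gives $R_\eta\psi=0$. Letting $\eta$ approach a Dirac mass proves the claim.

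{\it Step 3}. Concentration at the origin. Let $\omega=\Om\setminus\overline{B_r}$ with $r$ small. For each $t$ we have $\vp_n(t)\rightharpoonup0$ in $L^2$, so $\vp_n(t)\to0$ in $H^{-1}(\omega)$. Combine \eqref{m2} and dominated convergence with Ehrling's inequality
\[
\|u\|_{L^2(\omega)}^2\le\epsilon\|u\|_{H^1(\omega)}^2+C_\epsilon\|u\|_{H^{-1}(\omega)}^2.
\]
We find $\int_0^T\chi^2\|\vp_n\|_{L^2(\omega)}^2\,dt\to0$. Since $\|\vp_n(t)\|=1$, the same holds without $\chi^2$.

Choose a finite $c\in(0,c_*)$ with $T>\pi/(c\mu)$, and an admissible $\gamma$ equal to $c$ for large $y$. Passing to the limit in \eqref{m3} gives
\[
0\ge\int_0^T\big(c\mu^2\chi^2-c^{-1}\dot\chi^2\big)\,dt=\frac T2\Big(c\mu^2-\frac{\pi^2}{cT^2}\Big)>0,
\]
a contradiction.
\end{proof}

\begin{corollary}
Assume {\rm(H0)}, {\rm(H1)}, and $q(x)/|x|^2\to c\in[0,\infty]$ as $x\to0$. Then, for every $s\le0$,
\[
\inf\{T>0:\mathrm{Obs}(s,T)\text{ holds}\}=\frac{2\pi}{cN},
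\]
with the conventions $\inf\emptyset=1/0=\infty$ and $1/\infty=0$.
\end{corollary}

\begin{proof}
Along each ray, $\pt_ya=q/|x|^2$. Hence $a/y\to c$ uniformly in the direction, and $c^*=c_*=c$. Apply Theorem \ref{lower} if $c<\infty$ and Theorem \ref{upper} if $c>0$.
\end{proof}

\begin{remark}\label{power}
The corollary covers non-radial weights such as $|x|^2(cy+h(x/|x|))$ with $c>0$ and $0\le h\in C^1(\mathbb S^{N-1})$. For $w=|x|^\alpha$ with $0<\alpha<2$ we have $c_*=\infty$. The $L^2$ remainder in \cite[Theorem 4.1]{YSGZ} is then controlled by the observation for every $T>0$, as in the non-degenerate case.
\end{remark}

\subsection{The critical time}

\begin{theorem}\label{critical}
Let $w=w_\beta$ with $\beta\ge0$, and let $T>0$. The following are equivalent:

{\rm(i)} $\mathrm{Obs}(0,T)$ holds;

{\rm(ii)} $\mathrm{Obs}(s,T)$ holds for some $s\in\R$;

{\rm(iii)} either $\beta>1$, or $\beta=1$ and $T\ge2\pi/N$.
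\end{theorem}

\begin{proof}
Clearly (i) implies (ii). Theorem \ref{lower} shows that (ii) implies (iii), since $c^*=0$ for $\beta<1$ and $c^*=1$ for $\beta=1$. If $\beta>1$, then $q/|x|^2=\beta y^{\beta-1}\to\infty$, and Theorem \ref{upper} gives (i).

Let $\beta=1$, $\vp^0\in\F$ and $g=\sqrt y$. A direct calculation gives
\[
ga'=2ag'=\sqrt y,\qquad W_g=\mu^2\sqrt y+\tfrac1{16}y^{-3/2}.
\]
The moment $\mathcal M(t)=\int\sqrt y\,|\vp(t)|^2$ satisfies
\[
\dot{\mathcal M}=-2\Imag(\A\vp,g\vp)=2\Imag\int ag'(Z\vp)\overline\vp=-\Imag(\vp,X_g\vp).
\]
As in \eqref{mom}, $\ddot{\mathcal M}=-2\Real(\A\vp,X_g\vp)$. The gradient terms in \eqref{relw} add up to $\sqrt y\,(|x|^2|\nabla\vp|^2-|Z\vp|^2)\ge0$. Therefore
\[
\ddot{\mathcal M}+\mu^2\mathcal M\le Cb(\vp).
\]
Multiplying by $\sin(\pi t/T)$ and integrating by parts twice, we get
\begin{equation}\label{osc}
\frac\pi T\big(\mathcal M(0)+\mathcal M(T)\big)+\Big(\mu^2-\frac{\pi^2}{T^2}\Big)\int_0^T\mathcal M(t)\sin\frac{\pi t}T\,dt\le C\int_0^Tb(\vp)\,dt.
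\end{equation}
For $T\ge\pi/\mu=2\pi/N$, every term on the left is nonnegative. Since $\mathcal M(0)\ge\sqrt{y_0}\,\|\vp^0\|^2$, (i) follows.
\end{proof}

\subsection{The observed norm}

From now on $w=w_\beta$ with $\beta\ge1$. For $\lambda\ge0$ and $y\ge y_0$, define
\[
\rho(\lambda)=\begin{cases}
(1+\lambda)^{3/2-1/\beta},&1\le\beta<2,\\
(1+\lambda)/\log(2+\lambda),&\beta=2,\\
1+\lambda,&\beta>2,
\end{cases}
\qquad d(y)=\int_{y_0}^y\tau^{-\beta/2}\,d\tau.
\]
Both $\rho$ and $(1+\lambda)/\rho$ are nondecreasing. For each fixed $K>0$,
\begin{equation}\label{drho}
d\big((K\lambda)^{1/\beta}\big)\asymp\lambda/\rho(\lambda)\qquad\text{as }\lambda\to\infty.
\end{equation}

\begin{lemma}\label{res}
Let $S\ge S_0:=\frac2\beta y_0^{1-\beta/2}$ and $\kappa=S/(S+d(y))$. For $u\in\F$ and $\lambda>0$,
\begin{equation}\label{R0}
\frac\lambda S\|\kappa u\|^2\le C\Big(S\|(\A-\lambda)u\|^2+b(u)+\|u\|^2\Big),
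\end{equation}
where $C$ does not depend on $S$, $\lambda$ or $u$.
\end{lemma}

\begin{proof}
All constants below are independent of $S$. Put
\[
f=(\A-\lambda)u,\qquad g=\sqrt a\,\kappa,\qquad\ell=\frac1{\sqrt a\,(S+d)},\qquad I=\int\kappa^2w|\nabla u|^2.
\]

{\it Step 1}. Properties of $g$. We have $S+d\ge\frac2\beta y^{1-\beta/2}$. Indeed, this holds at $y_0$, and the derivatives are ordered in the same way because $\beta\ge1$. Thus $0<\ell\le\beta/(2y)$. Since $g'/g=\beta/(2y)-\ell$ and $\ell'=-\beta\ell/(2y)-\ell^2$, it follows that
\[
g'\ge0,\qquad|g^{(j)}|\le Cgy^{-j}\quad(j=1,2,3),\qquad ga'-2ag'=\frac{2a\kappa^2}S.
\]
In particular, $W_g\ge2\mu^2ag'-Cagy^{-2}$.

We claim that $W_g\ge-C$. If $\beta=1$, this follows from $agy^{-2}\le y^{-1/2}$. If $\beta>1$, then
\[
y\ell\le y^{1-\beta/2}/d(y)\longrightarrow(1-\beta/2)_+<\beta/2\qquad\text{as }y\to\infty.
\]
So $g'\ge g/(Cy)$, and hence $W_g\ge0$, beyond a value of $y$ independent of $S$. Below that value, $agy^{-2}$ is bounded because $g\le\sqrt a$. The claim follows.

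{\it Step 2}. The estimate. Since $\Real(u,X_gu)=0$, identity \eqref{relw} and Step 1 give
\[
\frac2SI\le2\|f\|\,\|X_gu\|+C\big(b(u)+\|u\|^2\big).
\]
We have $\|gZu\|^2\le I$ and $\mu^2g^2-2\mu gg'\ge\frac12\mu^2g^2-C$. Thus \eqref{hardy} with $\gamma=g^2$ yields $\|gu\|^2\le C(I+\|u\|^2)$, and then $\|X_gu\|^2\le C(I+\|u\|^2)$. By Young's inequality,
\[
I/S\le C\big(S\|f\|^2+b(u)+\|u\|^2\big).
\]
Finally, $\sqrt a\,|\kappa'|\le1/S$, so
\[
\lambda\|\kappa u\|^2=\Real(\A u,\kappa^2u)-\Real(f,\kappa^2u)\le2I+S^{-2}\|u\|^2+\|f\|\,\|u\|.
\]
Dividing by $S\ge S_0$ proves \eqref{R0}.
\end{proof}

\begin{theorem}\label{norm}
Let $w=w_\beta$. Suppose that $\beta>1$ and $T>0$, or that $\beta=1$ and $T>2\pi/N$. Then
\begin{equation}\label{sharp}
\|\rho(\A)^{1/2}\vp^0\|^2\le C\int_0^T\!\!\int_{\Gamma_0}|\pt_\nu\vp|^2\,dS\,dt\qquad\text{for all }\vp^0\in D(\A).
\end{equation}
If $\Om$ is a ball centred at $0$, then \eqref{sharp} fails for every $T$ when $\rho$ is replaced by any positive function $\tilde\rho$ with $\tilde\rho(\lambda)/\rho(\lambda)\to\infty$ as $\lambda\to\infty$.
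\end{theorem}

\begin{proof}
Set $\tilde b=b$ if $\beta>1$, and $\tilde b(u)=b(u)+\int\sqrt y\,|u|^2$ if $\beta=1$.

{\it Step 1}. We show that for each $\epsilon>0$ there are $\lambda_\epsilon$ and $C_\epsilon$ such that
\begin{equation}\label{R1}
\rho(\lambda)\|u\|^2\le\epsilon\rho(\lambda)\|f\|^2+C_\epsilon\tilde b(u),\qquad f=(\A-\lambda)u,
\end{equation}
for all $u\in\F$ and $\lambda\ge\lambda_\epsilon$.

Let $\beta>1$ and $K=4C_1$. Lemma \ref{spec}(i) and $\E(u)\le\lambda\|u\|^2+\|f\|\|u\|$ give
\[
\int_{\{a>K\lambda\}}|u|^2\le\tfrac12\|u\|^2+\lambda^{-2}\|f\|^2.
\]
Take $S=S_0+d((K\lambda)^{1/\beta})$. Then $\kappa\ge\frac12$ where $a\le K\lambda$, so $\|u\|^2\le8\|\kappa u\|^2+2\lambda^{-2}\|f\|^2$. By \eqref{R0},
\[
\|u\|^2\le C\Big(\frac{S^2}\lambda+\frac1{\lambda^2}\Big)\|f\|^2+C\frac S\lambda\big(b(u)+\|u\|^2\big).
\]
By \eqref{drho}, $S/\lambda\asymp1/\rho(\lambda)\to0$. Also $S^2/\lambda\to0$, because $\beta>1$. This proves \eqref{R1}.

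Let $\beta=1$, and take $S=\eta\sqrt\lambda$ with $\eta>0$. We have $\kappa\ge\frac12$ where $d\le S$, and $d\le2\sqrt y$ everywhere. Hence $\|u\|^2\le4\|\kappa u\|^2+2S^{-1}\int\sqrt y\,|u|^2$. For large $\lambda$, \eqref{R0} gives
\[
\sqrt\lambda\,\|u\|^2\le C\eta^2\sqrt\lambda\,\|f\|^2+C\eta\big(b(u)+\|u\|^2\big)+\frac2\eta\int\sqrt y\,|u|^2.
\]
Choosing $\eta$ small and then $\lambda$ large proves \eqref{R1}.

{\it Step 2}. We prove \eqref{sharp}. Fix a nonzero real $\chi\in C_0^\infty(0,T)$, and choose $\epsilon$ with $\epsilon\|\dot\chi\|_{L^2}^2<\|\chi\|_{L^2}^2$. For $\vp^0=\sum c_n\Phi_n\in\F$, apply \eqref{R1} to
\[
u=\int_\R e^{-\im\lambda t}\chi(t)\vp(t)\,dt=\sum c_n\hat\chi(\lambda-\lambda_n)\Phi_n.
\]
Integration over $\lambda\ge\lambda_\epsilon$ and Plancherel's theorem give
\[
\sum J(\lambda_n)|c_n|^2\le2\pi C_\epsilon\int_0^T\chi^2\tilde b(\vp)\,dt,
\]
where
\[
J(\lambda)=\int_{\lambda_\epsilon-\lambda}^\infty\rho(\lambda+\tau)(1-\epsilon\tau^2)|\hat\chi(\tau)|^2\,d\tau.
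\]
The ratio $\rho(\lambda+\tau)/\rho(\lambda)$ is at most $1+|\tau|$ and tends to $1$ as $\lambda\to\infty$. By dominated convergence,
\[
J(\lambda)/\rho(\lambda)\longrightarrow2\pi\big(\|\chi\|_{L^2}^2-\epsilon\|\dot\chi\|_{L^2}^2\big)>0.
\]
Consequently,
\[
\sum\rho(\lambda_n)|c_n|^2\le C\int_0^T\chi^2\tilde b(\vp)\,dt+C\|\vp^0\|^2.
\]
Theorem \ref{critical} bounds the last term by the observation. When $\beta=1$, \eqref{osc} does the same for $\int_0^T\chi^2\mathcal M\,dt$, because $T>\pi/\mu$ and $\chi^2\le C\sin(\pi t/T)$. This proves \eqref{sharp}.

{\it Step 3}. Optimality. Let $\Om=B_R$. The radial functions reduce $\A$. Let $U_j$ be a real orthonormal eigenbasis of this subspace, with eigenvalues $\Lambda_j$ and counting function $n(\lambda)$. Each $\pt_\nu U_j$ is a constant $t_j$.

The multiplicative trace inequality and elliptic regularity on an annulus give $b(u)\le C\|u\|_{1/2}\|u\|_1$. Applying this to $u=\sum_{\Lambda_j\le\lambda}t_jU_j$ yields
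\begin{equation}\label{sum}
\sum_{\Lambda_j\le\lambda}t_j^2\le C\lambda^{3/2}\qquad(\lambda\ge1).
\end{equation}

Next, for large $\lambda$ put $D=d(\lambda^{1/\beta})$. Let $\psi$ range over the span of the functions $\sin(j\pi\,\cdot/D)$ on $[0,D]$, with $1\le j\le D\sqrt\lambda$, extended by zero. For $u=|x|^{-\mu}a^{-1/4}\psi(d(y))$, formula \eqref{radial} and the change of variable $\tau=d(y)$ give
\[
\frac{\E(u)}{\|u\|^2}=\frac{\int_0^D\big|\psi'+\big(\mu-\frac\beta{4y}\big)\sqrt a\,\psi\big|^2\,d\tau}{\int_0^D|\psi|^2\,d\tau}\le C\lambda,
\]
since $a\le\lambda$ on the support. By the min--max principle, $n(C\lambda)\ge\lfloor D\sqrt\lambda\rfloor$. In view of \eqref{drho},
\begin{equation}\label{count}
n(\lambda)\ge C^{-1}\lambda^{3/2}/\rho(\lambda)\qquad\text{for large }\lambda.
\end{equation}

If \eqref{sharp} held with $\tilde\rho$, the solutions $e^{\im t\Lambda_j}U_j$ would give $t_j^2/\rho(\Lambda_j)\to\infty$. Then \eqref{sum} would imply $n(2\lambda)-n(\lambda)=o(\lambda^{3/2}/\rho(\lambda))$. Since $\lambda/\rho(\lambda)$ is nondecreasing, summation over dyadic intervals would give $n(\lambda)=o(\lambda^{3/2}/\rho(\lambda))$. This contradicts \eqref{count}.
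\end{proof}

\begin{remark}
By Theorems \ref{critical} and \ref{norm}, the energy inequality $\mathrm{Obs}(\frac12,T)$ of \cite{YSGZ} holds for $w_\beta$ on every $\Om$ and in every time when $\beta>2$. On a ball centred at $0$, it fails in every time when $0\le\beta\le2$.
\end{remark}

\section{Conclusion}\label{S5}

Boundary observability with a finite loss of derivatives ends at the degeneracy $|x|^2\log(1/|x|)$. Every weight satisfying (H0) and lying asymptotically below $c$ times this function needs time at least $2\pi/(cN)$. Weights satisfying (H1) with $q\sim c|x|^2$ have exactly this minimal time for the $L^2$ norm, on every domain considered.

We leave two questions open. The first is whether the exponent $s=\frac14$ is reached for $w_1$ at $T=2\pi/N$, where we proved only $s=0$. The second is whether the loss for $1\le\beta\le2$, which is optimal on centred balls, can be smaller on other domains.

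\end{document}
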